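# Scale-free network optimization with linear costs: essential uniqueness and power-law decay of correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity theory behind scale-free network optimization requires strongly convex costs. It does not apply to the classical min-cost flow problem, with linear costs and capacities. We show that a small random perturbation of the costs can replace strong convexity. Consider any bounded-degree expander with unit capacities and spare capacity across its cuts, and any bounded costs perturbed by independent Laplace noise. We prove that all nearly optimal flows are close to the optimal flow, with a Hölder modulus independent of the size of the network. As a consequence, a gradient method finds the exact optimal flow on all but an $\varepsilon$ fraction of the edges in $\mathrm{poly}(1/\varepsilon)$ local rounds, and correlations decay as a power of the distance $r$. Exponential decay is impossible in general: on networks of large girth the decay is no faster than $1/r$, unless the optimum is essentially deterministic.

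## 1. Introduction

A large optimization problem can be solved by local computations only if each part of its solution depends weakly on distant data. Rebeschini and Tatikonda (2016, 2019) proposed to measure this dependence through the sensitivity of the optimal point. For network flows with smooth, strongly convex costs, they proved that it decays exponentially under a spectral gap condition. Linear programs lie outside their theory. There the optimal point jumps between vertices of a polytope, and a tiny change in one cost can reroute flow around an arbitrarily long cycle. Yet the min-cost flow problem that arises in assignment and transportation is linear. This paper develops a scale-free theory for that problem, in three steps.

**1) Sensitivity of optimal flows.** In Section 2 we show that, once the costs are randomly perturbed, a flow that is feasible and optimal up to $\delta$ per vertex lies within $O(\delta^\alpha)$ per vertex of the optimal flow. The same bound controls the response to any change of supplies and costs of average size $\delta$, even one chosen after seeing the noise. The graph can be any bounded-degree expander, and need not be random or locally tree-like. The main argument is in Appendix B.

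**2) Decay of correlation.** In Section 3 we show that the costs within distance $r$ of a typical edge determine its optimal flow up to an error $O(r^{-\beta})$. We also prove a lower bound of order $1/r$ on networks of large girth. Linear costs therefore preserve locality, but change the decay from exponential to polynomial.

**3) Scale-free algorithms.** In Section 4 we show that projected gradient descent, with conservation enforced by a penalty, recovers the exact optimal flow on most edges in a number of rounds independent of the size of the network. It needs no warm start.

**Remark 1 (Relation to earlier work).** Aldous (2001) called the closeness of all near-optimal solutions *asymptotic essential uniqueness*, and proved it without a rate for the random assignment problem on the complete bipartite graph. Salez and Shah (2009) proved that belief propagation is asymptotically optimal in that model. Aldous and Percus (2003) predicted polynomial rates for mean-field and Euclidean matchings.

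On sparse graphs, most results concern matchings in which a vertex may stay unmatched. Exponential decay is known for exponential weights on tree-like graphs (Gamarnik et al., 2006; Lam and Sen, 2025), and Lam and Sen also obtain a polynomial rate in maximum degree three. Locality without a rate is known on $\mathbb Z^d$ (Krishnan and Ray, 2024) and on unimodular bipartite graphs (Kang and Liu, 2026). In these models a disturbance can be absorbed at a vertex, which exact conservation forbids. Enriquez et al. (2026) impose maximum cardinality, and prove exponential decay on Galton–Watson trees in a subcritical regime. For min-cost flow, the iteration bounds of Gamarnik et al. (2012) and Brunsch et al. (2012) grow with the network. To our knowledge, the polynomial upper bounds below are new even for perfect matchings of random regular bipartite graphs.

Several ingredients are borrowed. Rewarding disagreement between solutions is the penalty method used by Aldous and Percus (2003). The use of square-root fluctuations is in the spirit of Aizenman and Wehr (1990). The counting of local modifications follows Kesten (1963) and van den Berg and Kesten (1993), and Krishnan and Ray (2024) use related modifications for matchings. The lower bound uses a variant of the isolation argument of Beier and Vöcking (2006).

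**Remark 2 (Notation).** We write $t_-:=\max\{-t,0\}$ and $b(S):=\sum_{v\in S}b_v$. Degrees, distances and girth ignore orientations. The set $B(e,r)$ consists of the edges within distance $r$ of $e$ in the line graph. Unless stated otherwise, constants depend only on the parameters $k,h,K$ introduced below. The letter $C$ denotes a constant that may change from line to line.

## 2. Sensitivity of optimal flows: a dimension-free Hölder bound

Let $(V,E)$ be a directed graph with $n\ge2$ vertices, $m$ edges, no loops, and degrees at most $k$. Parallel edges are allowed. Let $A$ be the incidence matrix, with $A_{ve}=1$ if $e$ leaves $v$, $A_{ve}=-1$ if $e$ enters $v$, and $A_{ve}=0$ otherwise. Given supplies $b\in\mathbb Z^V$ with $b(V)=0$ and costs $c\in\mathbb R^E$, consider the problem

$$
\text{minimize } c^Tx\qquad\text{subject to } Ax=b,\quad x\in[0,1]^E. \tag{1}
$$

Let $\mathrm{out}(S)$ be the number of edges leaving $S$. We make two assumptions throughout.

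**(A1) Spare capacity.** For some $h\in(0,1]$ and every $S\subseteq V$,
$$\mathrm{out}(S)-b(S)\ge h\min\{|S|,n-|S|\}.$$

**(A2) Perturbed costs.** The costs $c_e$ are independent and, for some $K\ge1$, their densities satisfy
$$e^{-K(1+|t|)}\le\rho_e(t)\le e^{K-|t|/K}\qquad\text{for all }t\in\mathbb R.$$

Suppose that the graph has edge expansion $h_0$ and that some feasible flow takes values in $[\gamma,1-\gamma]$. Then (A1) holds with $h=\min\{\gamma h_0,1\}$. One example is minimum-cost perfect matching on a $k$-regular bipartite expander, where $x\equiv1/k$ is feasible.

Assumption (A2) holds with $K=2/\sigma$ when $c_e=\bar c_e+\sigma\xi_e$, where $\bar c\in[-1,1]^E$ is arbitrary, $\sigma\in(0,1]$, and the $\xi_e$ are independent standard Laplace variables. Through parallel edges, the model includes bounded integer capacities with each unit of capacity perturbed independently.

By (A1) and the max-flow min-cut theorem, problem (1) is feasible. Almost surely it has a unique optimal point $x^\star$, and $x^\star\in\{0,1\}^E$.

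**Theorem 3 (Essential uniqueness and sensitivity).** *There are constants $\alpha\in(0,1]$ and $C$ such that, for every $\delta\in(0,1]$,*
$$\mathbf E\sup_{y\in\mathcal N}\|y-x^\star\|_1\le C\delta^\alpha n,$$
*where $\mathcal N$ is either of the following sets:*

1. *all $y\in[0,1]^E$ with $\|Ay-b\|_1\le\delta n$ and $c^Ty\le c^Tx^\star+\delta n$;*
2. *all optimal points of (1) for data $(b',c')$ with $\|b'-b\|_1+\|c'-c\|_1\le\delta n$.*

To control all these flows at once, we reward fractional values. For $\eta\in(0,1]$, minimize
$$c^Tx-\eta\sum_{e\in E}\min\{x_e,1-x_e\}\tag{2}$$
under the constraints of (1). This is a min-cost flow problem in which each edge is split into two edges of capacity $1/2$ and costs $c_e\pm\eta$. It therefore has a minimizer $x^\eta\in\{0,\frac12,1\}^E$. Almost surely there is only one of this form, because two distinct such vectors tie with probability zero. Set
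$$H_\eta:=\{e: x^\eta_e=1/2\}.$$

The following estimate is the core of the paper. It is proved in Appendix B.

**Proposition 4 (Few undecided edges).** *There are constants $\alpha_0\in(0,1]$ and $C$ such that $\mathbf E|H_\eta|\le C\eta^{\alpha_0}n$ for all $\eta\in(0,1]$.*

**Proof of Theorem 3.** First let $y$ be feasible. Since $x^\star$ is integral, the value of (2) at $(y+x^\star)/2$ is
$$c^Tx^\star+\tfrac12c^T(y-x^\star)-\tfrac\eta2\|y-x^\star\|_1.$$
The minimum of (2) is at least $c^Tx^\star-\frac\eta2|H_\eta|$. Hence
$$\|y-x^\star\|_1\le|H_\eta|+c^T(y-x^\star)/\eta.\tag{3}$$

Now let $y\in\mathcal N$. Lemma 12 in Appendix A gives a feasible $\tilde y$ with $\|\tilde y-y\|_1\le C\delta^{1/2}n$. By Cauchy–Schwarz,
$$|c^T(\tilde y-y)|\le W:=C\delta^{1/4}\sqrt n\,\|c\|_2.$$
In case 2, the same lemma gives $\tilde x\in[0,1]^E$ with $A\tilde x=b'$ and $|c^T(\tilde x-x^\star)|\le W$, and optimality gives $c'^Ty\le c'^T\tilde x$. So in both cases $c^T(y-x^\star)\le\delta n+W$. Applying (3) to $\tilde y$ yields
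$$\|y-x^\star\|_1\le C\delta^{1/2}n+|H_\eta|+(\delta n+2W)/\eta.$$
The right side does not depend on $y$, and $\mathbf EW\le C\delta^{1/4}n$. Taking $\eta=\delta^{1/8}$ proves the theorem with $\alpha=\alpha_0/8$. ∎

The idea of Proposition 4 is as follows. The set $H_\eta$ is a union of cycles along which the problem is nearly indifferent. If it is large, the dual potentials must have two incompatible properties.

- They are *flexible*. A little fresh noise barely changes the optimal value, but makes the potentials wander like random walks along the cycles.
- They are *rigid*. Any two large collections of pieces of these cycles are joined by many short paths of almost zero reduced cost.

Expansion makes these paths logarithmically short, and this is what produces a polynomial rate.

**Remark 5 (On the assumptions).** Assumption (A1) cannot be dropped. On a directed cycle with $b=0$ and centered i.i.d. costs, the all-zero and all-one flows differ in cost by only $O(\sqrt n)$.

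The proof of Theorem 3 uses the lower bound in (A2) only once, in Lemma 15. For Gaussian noise that lemma holds with $q=\exp(-C\log^2(1/\varepsilon))$, and the same proof gives Theorem 3 with $\exp(-\alpha\sqrt{\log(1/\delta)})$ in place of $\delta^\alpha$. We do not prove a power law for Gaussian noise, and we do not determine the best exponent under (A2).

## 3. Decay of correlation: polynomial, and no faster

Derivatives of $x^\star$ with respect to the costs vanish almost everywhere, so they cannot measure correlation here. We use instead the uncertainty about an edge that remains after the nearby costs are revealed:
$$\mathcal E(r):=\frac1n\sum_{e\in E}\mathbf E\,\mathrm{Var}\big(x^\star_e\mid c_{B(e,r)}\big).$$

**Theorem 6 (Power-law decay).** *Let $\beta:=\alpha/6$. For every integer $r\ge1$ we have $\mathcal E(r)\le Cr^{-\beta}$.*

*Moreover, let $(b',c')$ be a second instance on the same graph satisfying (A1) and (A2), with optimum $x'^\star$. Suppose that its data differ from $(b,c)$ only at a fixed set $Z$ of vertices and on the edges incident to $Z$. Then*
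$$\sum_{e\,:\,B(e,r)\text{ does not touch }Z}\mathbf P(x^\star_e\ne x'^\star_e)\le Cr^{-\beta}n.$$

The proof is in Section 4. The next theorem, proved in Appendix C, shows that the exponential rate of the strongly convex setting is lost.

**Theorem 7 (Lower bound).** *For every $\nu>0$ there is $\gamma=\gamma(\nu,k,h,K)>0$ with the following property. If $r\ge1$, the girth exceeds $2r+2$, and $\sum_e\mathrm{Var}(x^\star_e)\ge\nu n$, then $\mathcal E(r)\ge\gamma/r$.*

**Corollary 8 (Sparse assignment).** *Consider minimum-cost perfect matching on a $k$-regular bipartite expander, with $k\ge3$ and i.i.d. costs satisfying (A2). There is a constant $g_0$ such that, whenever the girth exceeds $\max\{g_0,2r+2\}$,*
$$\frac1{Cr}\le\mathcal E(r)\le\frac C{r^\beta}.$$

## 4. Scale-free algorithms

### 4.1 Penalized projected gradient descent

Fix a number of rounds $r\ge1$ and put $\kappa:=r^{-2/3}$. Let $\Pi$ clip each coordinate to $[0,1]$. Starting from $y^0=0$, iterate
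$$y^{t+1}=\Pi\Big(y^t-\frac1{2k}\big(\kappa c+A^T(Ay^t-b)\big)\Big).$$
In each round an edge reads only its own cost and the imbalance at its two endpoints. So $y^r_e$ depends only on the subgraph $B(e,r)$ and the data on it.

**Theorem 9 (Error of the local algorithm).** *We have $\mathbf E\|y^r-x^\star\|_1\le Cr^{-\beta}n$. In particular, rounding $y^r$ to the nearest integers gives the exact optimal flow outside an expected $Cr^{-\beta}n$ edges.*

**Proof.** The iteration is projected gradient descent on $[0,1]^E$ for
$$F(y)=\kappa c^Ty+\tfrac12\|Ay-b\|_2^2.$$
This function is convex, and its gradient is $2k$-Lipschitz. For a convex function with $L$-Lipschitz gradient, $r$ steps of size $1/L$ leave an optimality gap of at most $L\,\mathrm{diam}^2/(2r)$ (Beck and Teboulle, 2009, Theorem 3.1). Comparing with $x^\star$ gives
$$\kappa c^T(y^r-x^\star)+\tfrac12\|Ay^r-b\|_2^2\le km/r.$$
Hence
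$$c^T(y^r-x^\star)\le kmr^{-1/3},\qquad\|Ay^r-b\|_2^2\le2km/r+2\kappa\|c\|_1.$$
With probability at least $1-Cr^{-1/3}$ we have $\|c\|_1\le r^{1/3}n$. On that event $y^r$ lies in the first set of Theorem 3 with $\delta=Cr^{-1/6}$. That theorem gives the claim, which is trivial if $\delta>1$. Finally, each rounding error contributes at least $1/2$ to $\|y^r-x^\star\|_1$. ∎

**Proof of Theorem 6.** Since $y^r_e$ is a function of $c_{B(e,r)}$, we have
$$n\mathcal E(r)\le\mathbf E\|y^r-x^\star\|_2^2\le\mathbf E\|y^r-x^\star\|_1.$$
For the second claim, the two instances produce the same $y^r_e$ on every edge in the sum. Apply Theorem 9 to each instance. ∎

**Proof of Corollary 8.** Choose a constant $r_0$ with $\mathbf E\|y^{r_0}-x^\star\|_1\le m/(8k)$. If the girth exceeds a suitable constant, all the neighborhoods $B(e,r_0)$ are isomorphic trees, so $\mathbf Ey^{r_0}_e$ does not depend on $e$. The numbers $p_e:=\mathbf Ex^\star_e$ have average $1/k$, and it follows that $\sum_e|p_e-1/k|\le m/(4k)$. Therefore
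$$\sum_ep_e(1-p_e)\ge\frac mk\Big(1-\frac1k-\frac14\Big)\ge\frac n5.$$
Theorems 6 and 7 now apply. ∎

### 4.2 Complexity

An expected error fraction $\varepsilon$ is reached after $r=O(\varepsilon^{-1/\beta})$ rounds, using $O(mr)$ arithmetic operations in total. A single coordinate of the output can be computed from $B(e,r)$ alone, in time independent of $n$. In the setting of Corollary 8 with sufficiently large girth, every local algorithm needs $\Omega(1/\varepsilon)$ rounds. The round complexity is thus polynomial in $1/\varepsilon$ from both sides.

**Remark 10 (Why conservation is penalized).** Rebeschini and Tatikonda (2016) localize by freezing the flow outside a ball while keeping conservation exact. This can fail even for the costs $x_e^2/2$.

Take a non-bipartite $k$-regular Ramanujan graph of girth greater than $2r+1$ (Lubotzky et al., 1988). The effective resistances of its edges sum to $n-1$, so some edge $uv$ has resistance at most $2/k$. Starting from $b=0$, add a unit source at $u$ and a unit sink at $v$. The optimal flow sends at most $2/k$ along $uv$. The ball of radius $r$ around $u$ is a tree, so the localized flow sends the whole unit along $uv$.

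The bias is thus at least $1-2/k$ for every $r$, and the exponential bias bound stated in that paper needs a further hypothesis. The gap is in its interlacing step, which bounds degrees in the subgraph from below by the minimum degree of the whole graph. Its theorem on decay of correlation does not use that step.

## References

- R. Ahuja, T. Magnanti and J. Orlin. *Network Flows*. Prentice Hall, 1993.
- M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 1990.
- D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures Algorithms* 18, 2001.
- D. Aldous and A. Percus. Scaling and universality in continuous length combinatorial optimization. *PNAS* 100, 2003.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.
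- J. van den Berg and H. Kesten. Inequalities for the time constant in first-passage percolation. *Ann. Appl. Probab.* 3, 1993.
- T. Brunsch, K. Cornelissen, B. Manthey and H. Röglin. Smoothed analysis of belief propagation for minimum-cost flow and matching. arXiv:1211.3299, 2012.
- N. Enriquez, M. Liu, L. Ménard and V. Perchet. Optimal matching under size priority. arXiv:2601.20502, 2026.
- D. Gamarnik, T. Nowicki and G. Swirszcz. Maximum weight independent sets and matchings in sparse random graphs. *Random Structures Algorithms* 28, 2006.
- D. Gamarnik, D. Shah and Y. Wei. Belief propagation for min-cost network flow: convergence and correctness. *Oper. Res.* 60, 2012.
- M. Kang and M. Liu. Disordered monomer-dimer ground states on bipartite graphs. arXiv:2612.23299, 2026.
- H. Kesten. On the number of self-avoiding walks. *J. Math. Phys.* 4, 1963.
- K. Krishnan and G. Ray. Uniqueness and CLT for the ground state of the disordered monomer-dimer model on $\mathbb Z^d$. arXiv:2406.13089, 2024.
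- W.-K. Lam and A. Sen. Correlation decay for maximum weight matchings on sparse graphs. arXiv:2511.18861, 2025.
- A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica* 8, 1988.
- P. Rebeschini and S. Tatikonda. Scale-free network optimization: foundations and algorithms. arXiv preprint, 2016.
- P. Rebeschini and S. Tatikonda. Locality in network optimization. *IEEE Trans. Control Netw. Syst.* 6, 2019.
- J. Salez and D. Shah. Belief propagation: an asymptotically optimal algorithm for the random assignment problem. *Math. Oper. Res.* 34, 2009.

## Appendix A. Residual paths in expanders

Let $x\in[0,1]^E$. Each edge $e=(u,v)$ gives a forward arc $u\to v$, with capacity $1-x_e$ and cost $c_e$, and a backward arc $v\to u$, with capacity $x_e$ and cost $-c_e$. We write $c_a$ for the cost of an arc $a$. An arc is *residual* if its capacity is positive.

We use the standard optimality criterion (Ahuja et al., 1993, Chapters 9 and 14). A feasible flow minimizes a sum of convex piecewise linear edge costs if and only if there is $\pi\in\mathbb R^V$ such that every residual arc $u\to v$ has marginal cost at least $\pi_v-\pi_u$.

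Put $h_1:=h/(8k)$.

**Lemma 11 (Short residual paths).** *There is a constant $C_0$ with the following property. Let $\varepsilon\in(0,1/2]$ and $x\in[0,1]^E$, with $\|Ax-b\|_1\le h_1\varepsilon n$. Let $S,T,Z\subseteq V$ satisfy $|S|,|T|\ge\varepsilon n$ and $|Z|\le h_1\varepsilon n$. Then some residual path from $S$ to $T$ avoids $Z$ and has at most $D(\varepsilon):=C_0\log(1/\varepsilon)$ arcs.*

**Proof.** Let $S_j$ be the set of vertices reachable from $S\setminus Z$ along at most $j$ residual arcs while avoiding $Z$. Then $|S_j|\ge\varepsilon n/2$. If $|S_j|\le n/2$, the arcs leaving $S_j$ have total capacity
$$\mathrm{out}(S_j)-(Ax)(S_j)\ge h|S_j|-h_1\varepsilon n.$$
The arcs entering any one vertex have total capacity at most $k$. Hence
$$|S_{j+1}|-|S_j|\ge\frac hk|S_j|-2h_1\varepsilon n\ge\frac h{2k}|S_j|.$$
So $|S_j|>n/2$ after $C\log(1/\varepsilon)$ steps. The same holds for the search backward from $T$, by (A1) applied to complements. The two sets then intersect. ∎

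**Lemma 12 (Repair).** *Let $\delta\in(0,1]$, and let $y,y'\in[0,1]^E$ satisfy $\|Ay-b\|_1\le\delta n$ and $\|Ay'-b\|_1\le\delta n$. Then there is $\tilde y\in[0,1]^E$ with $A\tilde y=Ay'$ and $\|\tilde y-y\|_1\le C\delta^{1/2}n$.*

**Proof.** Put $\varepsilon:=\delta/h_1$. If $\varepsilon>1/2$, take $\tilde y=y'$. Otherwise let $\tilde y$ minimize $\|\tilde y-y\|_1$ under the stated constraints, and put $z:=\tilde y-y$. The optimality criterion gives a potential $\phi$ that increases by at most $1$ along each residual arc of $\tilde y$, and by at least $1$ along each arc on which $z$ sends flow.

Apply Lemma 11 to the $\lceil\varepsilon n\rceil$ vertices of lowest potential and the $\lceil\varepsilon n\rceil$ vertices of highest potential. It shows that $\phi$ lies in an interval of length $D(\varepsilon)$, except at fewer than $2\varepsilon n$ vertices.

The flow $z$ is acyclic, so it decomposes into paths of total value $\|Az\|_1/2\le\delta n$. Each path has at most $D(\varepsilon)$ edges with no exceptional endpoint. Thus
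$$\|z\|_1\le D(\varepsilon)\delta n+2k\varepsilon n\le C\delta^{1/2}n.\qquad∎$$

## Appendix B. Proof of Proposition 4

### B.1 Parameters, certificates and cells

Let $\varepsilon>0$ be smaller than a suitable constant, and put $D:=D(\varepsilon^3)$.

Call a vertex *heavy* if it starts a path of at most $D$ edges, ignoring orientations, such that the edges touching the path satisfy $\sum|c_e|>R$. Since $\mathbf Ee^{|c_e|/(2K)}\le4Ke^K$, a given vertex is heavy with probability at most
$$(k+1)^D(4Ke^K)^{k(D+1)}e^{-R/(2K)}.$$
Choose $R=C_1\log(1/\varepsilon)$ so that this is at most $\varepsilon^5$. Set
$$s:=\varepsilon^9,\qquad q:=s\,e^{-3K(R+1+kD)}.$$
We will prove that
$$\mathbf P(|H_\eta|\ge\varepsilon n)\le C\varepsilon\qquad\text{whenever}\quad\eta^{1/10}\le sq\varepsilon^2/100.\tag{4}$$
Since $q\ge\varepsilon^C$, the condition holds when $\eta\le\varepsilon^{C_\star}$ for a constant $C_\star$. So (4) gives Proposition 4 with $\alpha_0=1/C_\star$.

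Fix $\eta$ as in (4). Put $\tau:=\sqrt\eta$ and $\Lambda:=\lceil\eta^{-1/4}\rceil$, and note that $\Lambda\eta\le s$ and $D\eta\le s$.

Let $x$ be a half-integral feasible flow. Let $H$ be the set of edges with $x_e=1/2$, and let $X$ be the set of their endpoints. For an arc $a=u\to v$, the reduced cost is
$$c^\pi_a:=c_a+\pi_u-\pi_v.$$
The flow $x$ minimizes (2) exactly when it has a *certificate*, that is, a vector $\pi$ with
$$|c^\pi_a|\le\eta\ \text{ on the arcs of }H,\qquad c^\pi_a\ge\eta\ \text{ on all other residual arcs}.\tag{5}$$

Because $b$ is integral, every vertex has even degree in $H$. Using a rule that depends only on $H$, do the following.

- Decompose $H$ into edge-disjoint cycles, ignoring orientations.
- Cut the vertex sequence of each cycle $\Gamma$ into $\lceil|\Gamma|/\Lambda\rceil$ paths of at most $\Lambda$ vertices, called *segments*.
- Assign each vertex of $X$ to one segment containing it.

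The vertices assigned to a segment form its *cell*. Let $J$ be the number of segments, and let $o(v)$ be the first vertex of the segment to which $v$ is assigned.

**Lemma 13 (Bounded potentials).** *With probability at least $1-\varepsilon$ there are at most $\varepsilon^4n$ heavy vertices. On this event every certificate of $x^\eta$, after adding a constant, takes values in $[0,R+1]$ except at fewer than $2\varepsilon^3n$ vertices.*

**Proof.** The first claim is Markov's inequality. For the second, apply Lemma 11 with parameter $\varepsilon^3$. Take $S$ and $T$ to be the $\lceil\varepsilon^3n\rceil$ vertices of lowest and of highest potential, and take $Z$ to be the heavy vertices. By (5), the potential increases by at most $R+D\eta\le R+1$ along the resulting path. ∎

### B.2 Potentials are flexible

In this subsection $x=x^\eta$, and $\pi$ is a measurably chosen certificate.

**Lemma 14 (Flexibility).** *On an enlarged probability space there are $\chi\in\mathbb R^V$ and $\bar w\in[0,\infty)^E$ such that every residual arc $a=u\to v$ of an edge $e$ satisfies*
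$$\chi_v-\chi_u\le c^\pi_a+\bar w_e.\tag{6}$$
*Moreover, with probability at least $1-C\varepsilon$ the following hold:*

- *(a) $J\le\eta^{1/5}n$;*
- *(b) $\sum_e\bar w_e+\sum_{v\in X}|\chi_v-\chi_{o(v)}|\le\eta^{1/5}n$;*
- *(c) for every interval $I$ of length $\varepsilon^6$, at least $(|H|-\varepsilon n/2)/k$ vertices $v\in X$ have $\chi_v\notin I$.*

**Proof.** *Fresh noise.* Let $g\in\mathbb R^E$ be a standard Gaussian vector independent of $c$, extended to arcs with the same sign convention as $c$. Put $c':=c+\tau g$, and let $\mathrm{val}(c)$ denote the optimal value of (1).

As a function of one cost, the optimal value is a concave function $\varphi$ with slopes in $[0,1]$. So $2\varphi(z)-\varphi(z+t)-\varphi(z-t)$ is nonnegative, and its integral over $z$ is at most $t^2$. Perturbing one coordinate at a time, and using $\rho_e\le e^K$ and the symmetry of $g_e$, we get
$$\mathbf E\,\mathrm{val}(c)-\mathbf E\,\mathrm{val}(c')\le e^K\tau^2m/2.$$
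Also $c^Tx\le\mathrm{val}(c)+\eta m/2$ by (2), and $\mathbf E\,g^Tx=0$. Hence
$$\mathbf E\big[c'^Tx-\mathrm{val}(c')\big]\le C\eta n.$$

Let $\pi'$ be an optimal dual potential for (1) with costs $c'$, and let $d_a:=c'_a+\pi'_u-\pi'_v$. By linear programming duality, $c'^Tx-\mathrm{val}(c')$ equals the sum over all arcs of $(d_a)_-$ times the capacity of $a$ at $x$. Every residual arc of $x$ has capacity at least $1/2$. Define
$$w_e:=\eta+\sum_{a\text{ a residual arc of }e}(d_a)_-,\qquad\bar w_e:=w_e+\tau|g_e|,\qquad\chi:=\pi'-\pi.$$
Then
$$\mathbf E\sum_ew_e\le C\eta n,\qquad\mathbf E\sum_e\bar w_e\le C\tau n.$$
The identity $\chi_v-\chi_u=c^\pi_a+\tau g_a-d_a$ gives (6). On $H$ both arcs are residual, so it also gives
$$|\chi_v-\chi_u-\tau g_a|\le w_e\qquad\text{for }e\in H.\tag{7}$$

*Claims (a) and (b).* Summing (7) around a cycle $\Gamma$ gives
$$\tau\Big|\sum_{a\in\Gamma}g_a\Big|\le\sum_{e\in\Gamma}w_e.$$
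Given $c$, the sum on the left is Gaussian with variance $|\Gamma|$. Therefore
$$\mathbf E\sum_\Gamma|\Gamma|^{1/2}\le C\tau n.\tag{8}$$
It follows that $\mathbf EJ\le m/\Lambda+C\tau n\le C\eta^{1/4}n$. By (7), the left side of (b) is at most $(\Lambda+1)\sum_e\bar w_e$, whose mean is also at most $C\eta^{1/4}n$. Markov's inequality gives (a) and (b), since $\eta^{1/20}\le\varepsilon$.

*Claim (c).* Put $L:=\lceil\varepsilon^8/\eta\rceil$. A *position* is an occurrence of a vertex on one of the cycles. There are $|H|$ positions, and each vertex occupies at most $k/2$ of them. For a position $u$ on a cycle longer than $L$, let $u^+$ be the position $L$ steps ahead. Call $u$ *flat* if its cycle has length at most $L$, or if $|\chi_{u^+}-\chi_u|\le\varepsilon^6$.

By (8), the expected number of flat positions of the first kind is at most $C\sqrt L\,\tau n\le C\varepsilon^4n$. For a flat position of the second kind, (7) shows that the path from $u$ to $u^+$ satisfies one of two conditions.

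- $\tau|\sum g_a|\le2\varepsilon^6$. Given $c$, this has probability at most $2\varepsilon^2$, because $\tau\sqrt L\ge\varepsilon^4$.
- $\sum w_e\ge\varepsilon^6$. This holds for at most $L\varepsilon^{-6}\sum_ew_e$ positions, a number with mean at most $C\varepsilon^2n$.

So with probability at least $1-C\varepsilon$ there are at most $\varepsilon n/2$ flat positions. For every other position $u$, at least one of $\chi_u,\chi_{u^+}$ lies outside $I$. Each position is counted at most twice in this way, which proves (c). ∎

### B.3 Potentials are rigid

Now fix a deterministic half-integral feasible flow $x$, with its sets $H,X$ and its cells. Fix also the costs $c_H$. In this subsection, probabilities refer to the independent costs outside $H$.

A *labeling* gives each cell a color: low, middle or high. It may also give the cell a *mark* $(v,t)$, where $v$ is a vertex of the cell and $t\in s\mathbb Z\cap[0,R+1]$. Each cell has at most $3(1+\Lambda(R+2)/s)\le1/\eta$ options, so there are at most $\eta^{-J}$ labelings.

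On a marked cell, define $\bar\pi$ by setting $\bar\pi_v=t$ and propagating along the segment with zero reduced costs. A certificate $\pi$ *fits* the labeling if $|\pi-\bar\pi|\le2s$ on all marked cells. Let $\Omega$ be the event that $x$ has a certificate fitting the labeling.

A labeling is *admissible* if:

- the low cells contain at least $\varepsilon n/(8k)$ vertices, and so do the high cells;
- the cells that are middle or unmarked contain at most $\varepsilon^2n$ vertices in total.

For an admissible labeling we choose $N:=\lceil\varepsilon^2n\rceil$ residual paths $P_1,\dots,P_N$, called *links*, one after another. At each step, let $Z$ consist of the vertices of middle or unmarked cells, together with the vertices of earlier links and their neighbors. Then
$$|Z|\le C\varepsilon^2\log(1/\varepsilon)\,n\le h_1\varepsilon n/(8k).$$
Take a shortest residual path that avoids $Z$ and runs from a low vertex to a high vertex. By Lemma 11 it exists and has at most $D$ arcs. Its endpoints lie in marked cells, and by minimality its interior avoids $X$. These choices do not depend on the costs.

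Let $F_i$ be the set of edges outside $H$ that lie on $P_i$ or touch its interior. The sets $F_i$ are disjoint, and $|F_i|\le kD$. For a link $P_i$ from $u$ to $v$, put
$$\Delta_i:=\sum_{a\in P_i}c_a+\bar\pi_u-\bar\pi_v.$$
For any fitting certificate, $\Delta_i$ is within $4s$ of $\sum_{a\in P_i}c^\pi_a$.

Call the link *cheap* if $\Delta_i\le6s$. Call it *tame* if it is cheap, or if both $\Delta_i\le2R+2$ and $\sum_{e\in F_i}|c_e|\le R$. Given $c_H$, these properties depend only on $c_{F_i}$.

**Lemma 15 (Rigidity).** *For an admissible labeling, let $\mathcal B\subseteq\Omega$ be the event that $\Omega$ holds, at least $N/2$ links are tame, and at most $qN/16$ links are cheap. Then*
$$\mathbf P(\mathcal B)\le2^{1-qN/16}\,\mathbf P(\Omega).$$

**Proof.** *Making one link cheap.* Fix the costs outside $F_i$. Suppose that for some value of $c_{F_i}$ there is a fitting certificate $\pi$, and $P_i$ is tame but not cheap. We claim that, with probability at least $q$ over the costs on $F_i$, the event $\Omega$ holds and $P_i$ is cheap.

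The link is not a single edge of $H$, since otherwise $\Delta_i\le\eta+4s$. So all its edges lie in $F_i$. Write its arcs as $a_j=v_{j-1}\to v_j$ for $j=1,\dots,\ell$. Their reduced costs are positive and sum to at most $2R+3$.

Let $t_0=0$, $t_1,\dots,t_{\ell-1}\in[0,1]$ and $t_\ell\in[0,s]$, and define new costs
$$\tilde c_{a_j}:=c_{a_j}-c^\pi_{a_j}+\eta+t_j-t_{j-1}.$$
Every other edge of $F_i$ has exactly one residual arc. Raise the cost of that arc by any amount in $[1,2]$. Define $\tilde\pi_{v_j}:=\pi_{v_j}+t_j$ for $0<j<\ell$, and $\tilde\pi:=\pi$ elsewhere.

The new reduced costs along the link are $\eta,\dots,\eta,\eta+t_\ell$. No other residual arc has its reduced cost lowered, and $\tilde\pi=\pi$ on $X$. So $\tilde\pi$ is a fitting certificate for $\tilde c$. The link is now cheap, because $\Delta_i\le D\eta+s+4s\le6s$.

The map from the parameters to $\tilde c_{F_i}$ is affine with determinant $\pm1$, so these new cost vectors fill a set of volume $s$. On this set,
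$$\sum_{e\in F_i}|\tilde c_e|\le3R+3+2kD.$$
By the lower bound in (A2), the set has probability at least $q$. This proves the claim.

*Counting.* For $\mathcal J\subseteq\mathcal I\subseteq\{1,\dots,N\}$, let $p(\mathcal I,\mathcal J)$ be the probability that $\Omega$ holds, the tame links are exactly $\mathcal I$, and the cheap links are exactly $\mathcal J$. Changing $c_{F_i}$ does not affect the other links. So the claim and Fubini's theorem give
$$p(\mathcal I,\mathcal J\cup\{i\})\ge q\,p(\mathcal I,\mathcal J)\qquad\text{for }i\in\mathcal I\setminus\mathcal J.$$
Let $p_j$ be the sum of $p(\mathcal I,\mathcal J)$ over $|\mathcal I|\ge N/2$ and $|\mathcal J|=j$. Summing the last inequality gives
$$(j+1)p_{j+1}\ge q(N/2-j)p_j.$$
Hence $p_{j+1}\ge2p_j$ whenever $j+1\le qN/8$. With $j_0:=\lfloor qN/16\rfloor$,
$$\mathbf P(\mathcal B)=\sum_{j=0}^{j_0}p_j\le2^{-j_0}\sum_{j=0}^{j_0}p_{j+j_0}\le2^{-j_0}\,\mathbf P(\Omega).\qquad∎$$

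### B.4 Proof of (4)

*Rigidity holds for all labelings at once.* Let $\mathcal B^\star$ be the event that $x=x^\eta$ has $1\le J\le\eta^{1/5}n$ and that $\mathcal B$ occurs for some admissible labeling of $x$.

For fixed $x$, each event $\Omega$ is contained in the event that $x$ minimizes (2). For different $x$, these latter events are almost surely disjoint. We may therefore sum Lemma 15 over labelings, integrate over $c_H$, and sum over $x$. This gives
$$\mathbf P(\mathcal B^\star)\le2\exp\Big(\eta^{1/5}n\log\frac1\eta-\frac{\log2}{16}q\varepsilon^2n\Big)\le2\exp(-\eta^{1/10}n).$$
The event $\mathcal B^\star$ is empty unless $n\ge\eta^{-1/5}$. So $\mathbf P(\mathcal B^\star)\le\varepsilon$ for every $n$.

It remains to reach a contradiction when $|H|\ge\varepsilon n$, the events of Lemmas 13 and 14 hold, and $\mathcal B^\star$ does not. Normalize $\pi$ as in Lemma 13, which leaves the reduced costs unchanged.

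*A labeling from the level sets of $\chi$.* Let $\lambda$ be the least number such that at least $\varepsilon n/(4k)$ vertices of $X$ have $\chi_v\le\lambda$. By (c), at least $\varepsilon n/(4k)$ vertices of $X$ have $\chi_v>\lambda+\varepsilon^6$. By (b), at most $\eta^{1/5}n/s\le\varepsilon n/(8k)$ vertices of $X$ have $|\chi_v-\chi_{o(v)}|>s$.

The interval $(\lambda+s,\lambda+\varepsilon^6-s)$ contains at least $\varepsilon^{-3}/21$ disjoint intervals of length $20s$. For one of them, say $I$, at most $21\varepsilon^3n$ vertices $v\in X$ have $\chi_{o(v)}\in I$.

Color each cell low, middle or high according to whether $\chi_{o(v)}$ is below, in or above $I$. If a cell contains a vertex $v$ with $\pi_v\in[0,R+1]$, give it the mark $(v,s\lfloor\pi_v/s\rfloor)$ for one such $v$. The middle or unmarked cells contain at most $23\varepsilon^3n$ vertices, so this labeling is admissible. The certificate $\pi$ fits it, by (5) and $\Lambda\eta\le s$.

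*Too many cheap links.* A link is tame if its first vertex is not heavy and both its endpoints have potential in $[0,R+1]$. The links are vertex-disjoint, so at most $3\varepsilon^3n\le N/2$ of them fail to be tame. Since $\mathcal B^\star$ does not occur, more than $qN/16$ links are cheap.

A cheap link $P$ from $u$ to $v$ has total reduced cost at most $10s$. As $u$ is low and $v$ is high, (6) gives
$$20s\le\chi_{o(v)}-\chi_{o(u)}\le10s+\sum_{e\in P}\bar w_e+|\chi_u-\chi_{o(u)}|+|\chi_v-\chi_{o(v)}|.$$
Summing over the cheap links and using (b), we obtain
$$\tfrac{10}{16}\,sq\varepsilon^2n\le\eta^{1/5}n.$$
This contradicts the condition on $\eta$ in (4). ∎

## Appendix C. Proof of Theorem 7

In this appendix, flows are integral and feasible, and constants may also depend on $\nu$. Almost surely all flows have distinct costs. The *excess* of a flow $z$ is $c^T(z-x^\star)$. Define
$$\theta_e:=\min_{z:z_e=0}c^Tz-\min_{z:z_e=1}(c^Tz-c_e)\in[-\infty,\infty].$$
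This threshold does not depend on $c_e$. We have $x^\star_e=1$ exactly when $c_e<\theta_e$, and the cheapest flow that disagrees with $x^\star$ at $e$ has excess $|c_e-\theta_e|$. For a parameter $s\in(0,1]$ to be chosen, let
$$U:=\{e:|c_e-\theta_e|\le s\}.$$

**Near-ties have density of order $s$.** By Theorem 6, there is a constant $r_0$ with $\mathcal E(r_0)\le\nu/2$. Then
$$\sum_e\mathrm{Var}\big(\mathbf E[x^\star_e\mid c_{B(e,r_0)}]\big)\ge\nu n/2.$$
Let $I_f$ be the probability that resampling $c_f$ changes $x^\star$. By the Efron–Stein and Jensen inequalities, the term for $e$ is at most $\sum_{f\in B(e,r_0)}I_f$. So $\sum_fI_f\ge n/C$.

The optimum changes only if $\theta_f$ lies between the old and the new cost. Hence, for any $T$,
$$I_f\le\mathbf P(|\theta_f|\le T)+2\,\mathbf P(|c_f|>T).$$
For a large constant $T$ this gives $\sum_f\mathbf P(|\theta_f|\le T)\ge n/C$. The lower bound in (A2) now yields $\mathbf E|U|\ge\gamma_1sn$ for a constant $\gamma_1>0$.

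**Branching has density of order at most $s^2$.** Call a vertex *branching* if three flows of excess at most $2s$ have pairwise different restrictions to the edges at that vertex.

Condition on the costs of all other edges. For each possible restriction $z$, the least cost of a flow extending it is an affine function of the remaining costs, with gradient $z$. Three distinct vertices of a cube are affinely independent. So the two differences between three such functions have an integer coefficient matrix with a nonzero $2\times2$ minor, and hence a joint density of at most $e^{2K}$. Summing over triples, each vertex is branching with probability at most $Cs^2$.

**Many near-ties extend along unbranched paths.** For $e\in U$, let $y$ be the cheapest flow that disagrees with $x^\star$ at $e$. Every residual cycle of $x^\star$ has positive cost, so $y-x^\star$ is a single cycle through $e$. Follow this cycle from $e$ through the head of $e$, and call its edges $e=e_0,e_1,\dots,e_{r+1}$. Let $v_j$ be the vertex between $e_{j-1}$ and $e_j$. By the girth assumption, these edges form a path and $e_{r+1}\notin B(e,r)$.

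If $v_j$ is not branching, every flow of excess at most $2s$ agrees at $v_j$ with either $x^\star$ or $y$. In particular, the pair $\{e_{j-1},e_j\}$ is then determined by $v_j$.

Call $e\in U$ *clean* if none of $v_1,\dots,v_{r+1}$ is branching and $|c_{e_{r+1}}|\le T'$, where $T'$ is a constant. We count the edges that fail each condition.

- If $v_j$ is the first branching vertex, then $(j,v_j,e_{j-1})$ determines $e$ by tracing the path backward. So each branching vertex accounts for at most $k(r+1)$ edges.
- If there is no branching vertex, then $(v_{r+1},e_{r+1})$ determines $e$. Also $e_{r+1}\in U$, and every edge $f$ satisfies $\mathbf P(f\in U,\ |c_f|>T')\le2se^{K-T'/K}$.

The expected number of clean edges is therefore at least
$$\gamma_1sn-Crs^2n-4se^{K-T'/K}m.$$
Choose $T'$ large, and then $s=\gamma_2/r$ with $\gamma_2$ small. The bound becomes at least $\gamma_1sn/2$.

**A distant cost can flip a clean edge.** Fix $e$. When $e$ is clean, put $f:=e_{r+1}$, and let $\Phi(c)$ be obtained from $c$ by replacing $c_f$ with $c_f-2s(y_f-x^\star_f)$. Relative to $x^\star$, this gives a discount of $2s$ to every flow that disagrees with $x^\star$ at $f$.

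Under $\Phi(c)$, the flow $y$ is strictly cheaper than $x^\star$. Any flow $z\ne x^\star$ that is now at most as expensive as $x^\star$ disagrees with $x^\star$ at $f$, and had excess at most $2s$. Since the path has no branching vertex, $z$ also disagrees with $x^\star$ at $e$. It follows that $y$ is the new optimum, and that $x^\star$ is the unique cheapest flow disagreeing with $y$ at $e$.

Thus $\Phi(c)$ determines $y$, $x^\star$ and $f$, and so determines $c$. The map $\Phi$ is injective and is a translation on each of finitely many pieces. By (A2) it lowers the density by a factor of at most $e^{K(T'+4)}$. It flips the optimal flow on $e$ and leaves $c_{B(e,r)}$ unchanged.

Any $\{0,1\}$-valued predictor $\hat x_e$ based on $c_{B(e,r)}$ is therefore wrong at $c$ or at $\Phi(c)$. Hence
$$\mathbf P(e\text{ is clean})\le C\,\mathbf P(\hat x_e\ne x^\star_e).$$
For the best predictor, the error probability is at most $2\,\mathbf E\,\mathrm{Var}(x^\star_e\mid c_{B(e,r)})$. Summing over $e$ gives $\mathcal E(r)\ge s/C$, which is the claimed bound since $s=\gamma_2/r$. ∎
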